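# Query Complexity of Zero-Order Federated Learning with Max–Min Attack Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zero-order federated methods with variance reduction, such as FAFedZO, aim to find an $\epsilon$-stationary point with $O(d\epsilon^{-3})$ function queries instead of $O(d\epsilon^{-4})$. They are analyzed for smooth sample losses but tested on the Carlini–Wagner attack loss, which contains a hinge and a maximum over $C$ wrong classes. We study sample losses that are such a max–min of $L$-smooth, $G$-Lipschitz functions, with an $L$-smooth mean and initial gap $\Delta$. For $G\epsilon\lesssim L\Delta\le G^2$ and $d\ge(G/\epsilon)^3$ we prove three results, stated here with $L,G,\Delta$ suppressed. If each sample is evaluated at most $k$ times and $d\le e^{G/\epsilon}$, a single hinge forces $\Omega(d\epsilon^{-4}/k)$ queries. If samples can be reused freely and only the loss is observed, the complexity is $d\epsilon^{-3}\min\{C,1/\epsilon\}$ up to logarithmic factors. If all class scores are observed and $d\ge C(G/\epsilon)^3$, it is $d\epsilon^{-3}$ up to logarithmic factors. The upper bounds come from a new subspace method and need no margin condition.

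**Keywords:** federated learning; zero-order optimization; variance reduction; lower bounds

## 1. Introduction

Federated learning trains a shared model on data that remain on many devices [1]. In some applications a device can evaluate its loss but cannot differentiate it. FedZO [2] handles this case with two-point gradient estimates. Such estimates lead to $O(d\epsilon^{-4})$ queries for an $\epsilon$-stationary point in dimension $d$ [3].

Variance reduction lowers the cost to $O(d\epsilon^{-3})$ when every sample loss is smooth [4]. Lu et al. [5] pursue this improvement with FAFedZO, which combines two-point estimates, the STORM recursion [6] and an adaptive learning rate. It evaluates each sample at four points.

The analysis in [5] assumes smooth sample losses. Its experiments minimize the Carlini–Wagner loss [7], which has kinks even for a smooth classifier. One kink occurs where the attack starts to succeed, and others occur where the best wrong class changes. Averaging over the data can smooth the objective, but variance reduction acts on individual samples. We ask how much of the improvement survives on losses of this form.

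**Contributions.** We assume smooth Lipschitz pieces, a smooth mean, $G\epsilon\lesssim L\Delta\le G^2$ and $d\ge(G/\epsilon)^3$.

- For $d\le e^{G/\epsilon}$, we construct an instance with one hinge on which $k$ evaluations per sample force $\Omega(d\epsilon^{-4}/k)$ queries. No tuning of FAFedZO improves the worst-case order of plain two-point descent on this class.
- With unlimited reuse and loss values only, we prove a lower bound that grows almost linearly in the number of classes until it reaches $d\epsilon^{-4}$, up to a logarithm.
- We give an algorithm that matches this bound up to logarithms for $C\le G/\epsilon$. Beyond that, two-point descent matches it. With access to all scores and $d\ge C(G/\epsilon)^3$, the algorithm's dependence on $C$ becomes logarithmic.

Section 2 reviews related work. Section 3 gives the problem and the algorithm, and Section 4 states the bounds. Section 5 describes the hard instances. Sections 6 and 7 discuss the limitations and conclude. The proofs are in Appendix A.

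## 2. Related Work

**Federated Learning**

STEM [8] and FAFED [9] adapt STORM to local updates and reach $\tilde O(\epsilon^{-3})$ gradient complexity for smooth samples. FAFedZO [5] is a zero-order version of FAFED. Our lower bounds count queries over all devices and allow unlimited communication.

**Zero-order Optimization**

Black-box attacks are a standard test for zero-order variance reduction [10]. For general Lipschitz samples, the central two-point estimator has second moment $O(dG^2)$ [11].

Our algorithm draws on several earlier ideas. Searching in a subspace learned from gradient estimates appears in [12], and observing the inner functions of a nonsmooth composite appears in [13]. The use of several levels follows nested variance reduction [14]. The counting step in our analysis is the coverability argument of [15], also developed in [16].

**Lower Bounds**

Chains of hidden directions give the first-order lower bounds of [17,18]. For Lipschitz samples with a smooth mean, Zhang et al. [19] proved an $\Omega(d\epsilon^{-4})$ zero-order bound on a ball. Xia and Yuan [20] proved $\Omega(dG^2\min\{L\Delta,G^2\}\epsilon^{-4})$ on $\mathbb R^d$, under a milder dimension condition than ours. Both allow unlimited reuse, and they are the closest prior results. Neither limits the number of smooth pieces in a sample. Theorem 3 shows that their rate fails in high dimension once this number is fixed.

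Our construction shares the clock coordinate, the noisy Gaussian directions and the simulation argument with [19]. It shares the separation of a chain from a workspace with [20]. Adding up information over interactively observed samples is in the spirit of [21]. The new parts are the realization of the noise by one hinge or by $C$ smooth pieces, and the information bounds for these two cases.

## 3. Problem Formulation and Algorithm Design

### 3.1. Federated Optimization Problem Formulation

There are $Q$ devices with data distributions $D_1,\dots,D_Q$. We minimize

$$f(\Xi)=\frac1Q\sum_{i=1}^Q\mathbb E_{\vartheta\sim D_i}F(\Xi,\vartheta),\qquad F=\max\Big\{h_0,\ \min_{1\le j\le C}h_j\Big\},\tag{1}$$

over $\Xi\in\mathbb R^d$. We call the functions $h_j(\Xi,\vartheta)$ the *pieces*.

The attack loss in Equation (8) of [5] has this form. There $h_0$ is the distortion penalty, and $h_j-h_0$ is the score of the true class minus that of the $j$th wrong class. We retain this max–min structure and allow general pieces.

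A *loss query* returns $F(\Xi,\vartheta)$. A *score query* returns $h_0(\Xi,\vartheta),\dots,h_C(\Xi,\vartheta)$. Values are exact, and samples are accessible only through queries. An algorithm may be randomized and fully adaptive, and each query may use a fresh sample or an earlier one. It has *reuse limit* $k$ if it queries no sample more than $k$ times.

### 3.2. Algorithm Design

A full sample gradient costs $d+1$ queries, while one directional derivative costs two. We therefore use full gradients only to build a subspace $\mathcal S$ that nearly contains $\nabla f$. Fresh samples then estimate $\nabla f$ inside $\mathcal S$.

Set
$$p=\lceil G/\epsilon\rceil,\qquad \eta=\frac{\epsilon}{4L},\qquad \nu=\frac{\epsilon}{16L\sqrt d},\qquad \theta_l=2^{-l}G\quad(1\le l\le\bar l),$$
where $\bar l$ is the first level with $\theta_{\bar l}\le\epsilon/100$.

A *draw* consists of three independent objects: a fresh sample $\vartheta$ from a uniformly random device, a shift $\omega\sim N(0,\nu^2I)$, and an $r\times d$ matrix $\Pi$ with independent uniform entries $\pm r^{-1/2}$. Here $r=O(\log p)$. For a unit vector $v$, put
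$$\partial_v^\mu(\Xi)=\frac{F(\Xi+\omega+\mu v,\vartheta)-F(\Xi+\omega,\vartheta)}{\mu}.$$

Let $\Xi_1,\Xi_2,\dots$ be the iterates of the current epoch, and let $g_s=\nabla F(\Xi_s+\omega,\vartheta)$. Differences along the coordinate axes give an estimate $\tilde g_s$ of $g_s$. Differences along the rows of $\Pi$ give a much cheaper estimate $\mathrm{sk}_s$ of $\Pi g_s$.

At level $l$, scan $s=1,2,\dots$ and *mark* $s$ if $\mathrm{sk}_s$ is farther than $\theta_l$ from the sketch of every previously marked index. Let $\mathrm{par}_l(s)\le s$ be the first marked index whose sketch is within $\theta_l$ of $\mathrm{sk}_s$. For a step $t$, define

$$t_{\bar l}=\mathrm{par}_{\bar l}(t),\quad t_l=\mathrm{par}_l(t_{l+1}),\qquad e_{t,1}=\tilde g_{t_1},\quad e_{t,l}=\tilde g_{t_l}-\tilde g_{t_{l-1}}\ \ (l\ge2).\tag{2}$$

Each sample is thus compared with earlier points at which its own gradient was similar. The previous iterate, which STORM uses, need not be such a point.

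**Algorithm 1.** Subspace variance reduction

> **Input:** batch size $b$ and probe length $\mu$. Start at $0$.
>
> Run $\lceil16L\Delta/(p\epsilon^2)\rceil$ epochs. In each, reset $\mathcal S=\{0\}$, call the current point $\Xi_1$, and do the following for $t=1,\dots,p$.
>
> 1. For each level $l$, make $b_l=\lceil 2^{-l/2}b\rceil$ draws. For each draw, its device computes $\mathrm{sk}_1,\dots,\mathrm{sk}_t$ and uploads $e_{t,l}$. The server enlarges $\mathcal S$ to contain these vectors.
> 2. The server broadcasts an orthonormal basis $(v_i)$ of $\mathcal S$. Let $\hat g_t$ be the average of $\sum_i\partial^\mu_{v_i}(\Xi_t)v_i$ over $(32p)^2$ new draws.
> 3. Set $\Xi_{t+1}=\Xi_t-\eta\hat g_t/\|\hat g_t\|$, with $0/0=0$.
>
> **Output:** a uniformly random point among $\Xi_1,\dots,\Xi_p$ of all epochs.

With score queries we make two changes. The sketch $\mathrm{sk}_s$ becomes the number $L\eta s$. The vector $\tilde g_s$ becomes the $d\times(C+1)$ matrix of finite-difference gradients of all pieces, and every column of $e_{t,l}$ is added to $\mathcal S$.

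## 4. Complexity Analysis

**Assumption 1.** *The expectations in (1) are finite, and $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *The function $f$ and every piece $h_j(\cdot,\vartheta)$ have $L$-Lipschitz gradients.*

Assumption 2 moves the smoothness requirement of [5] from the sample loss to its pieces. It does not limit how many samples lie near a kink.

**Assumption 3.** *Every piece satisfies $\|\nabla h_j(\Xi,\vartheta)\|\le G$.*

Assumption 3 also bounds the variance of the sample gradient by $G^2$.

**Definition 1.** *An algorithm is $\epsilon$-accurate if its output satisfies $\mathbb E\|\nabla f(\hat\Xi)\|\le\epsilon$ on every instance of (1) obeying Assumptions 1–3. Its cost $N$ is its worst-case total number of queries.*

The lower bounds hold in the following regime, where $A$ is a sufficiently large absolute constant:

$$A\,G\epsilon\le L\Delta\le G^2,\qquad d\ge(G/\epsilon)^3.\tag{3}$$

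Below, $c>0$ is an absolute constant and $C,Q\ge1$ are arbitrary.

**Theorem 1.** *Assume (3) and $d\le e^{G/\epsilon}$. Every $\epsilon$-accurate algorithm with reuse limit $k$, even one using score queries, has*
$$N\ge c\,\frac{dL\Delta G^2}{k\,\epsilon^4}.$$

**Theorem 2.** *Assume (3), and put $C_\epsilon=\min\{C,G/\epsilon\}$. Every $\epsilon$-accurate algorithm using loss queries, with unlimited reuse, has*
$$N\ge c\,\frac{C_\epsilon}{\ln(3C_\epsilon)}\cdot\frac{dL\Delta G}{\epsilon^3}.$$
*With score queries, $N\ge c\,dL\Delta G/\epsilon^3$.*

**Theorem 3.** *Let $\epsilon\le G/2$ and $G\epsilon\le L\Delta$. For suitable $b$ and sufficiently small $\mu$, depending only on $d,C,L,G,\epsilon$, Algorithm 1 is $\epsilon$-accurate and uses $O(L\Delta/\epsilon^2)$ communication rounds. Its cost is*
$$O\Big(C\,(d+p^3)\frac{L\Delta G}{\epsilon^3}\ln^2(Cp)\Big)\quad\text{with loss queries,}$$
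$$O\Big((d+Cp^3)\frac{L\Delta G}{\epsilon^3}\ln^2(Cp)\Big)\quad\text{with score queries.}$$

**Remark 1.** Theorem 1 applies to FAFedZO with $k=4$, for all learning rates, batch sizes and preconditioners. All devices in the hard instance have the same distribution. Among the assumptions on the objective in [5], only smoothness of the sample loss fails.

**Remark 2.** We do not use the convergence theorem of [5]. Its inequality (A9) bounds the mean squared error of the two-point estimator by $L^2\mu^2$. For $F=\langle a,\Xi\rangle$, however, a single estimator has mean squared error $(d-1)\|a\|^2$ for every $\mu$. We take the benchmark for smooth samples from [4].

**Comparison of the bounds.** Stochastic gradient descent with the central two-point estimator costs $O(dL\Delta G^2/\epsilon^4)$, by the moment bound of [11] and the standard analysis [3]. Together with Theorems 1–3, this gives the following table in regime (3). We suppress $L,G,\Delta$, and tildes hide powers of $\ln(CG/\epsilon)$.

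| Sample loss | Access | Complexity | Further condition |
|---|---|---|---|
| smooth | loss | $O(d\epsilon^{-3})$ [4] | none |
| max–min | loss or scores, fixed $k\ge2$ | $\Theta(d\epsilon^{-4})$ | $d\le e^{G/\epsilon}$ |
| max–min | loss, unlimited reuse | $\tilde\Theta(d\epsilon^{-3}\min\{C,1/\epsilon\})$ | none |
| max–min | scores, unlimited reuse | $\tilde\Theta(d\epsilon^{-3})$ | $d\ge C(G/\epsilon)^3$ |

## 5. Hard Instances

We work in normalized units and rescale at the end. Let $M$ be large, let $1\le T\le M^2$, and let $M^3/d$ be small. Put
$$m=\lfloor d/(2T)\rfloor,\qquad n=d-1-mT\ge d/2-1,\qquad\sigma^2=M^2/n.$$

Write $\Xi=(\tau,y,x_1,\dots,x_T)$, with a clock $\tau\in\mathbb R$, a workspace $y\in\mathbb R^n$ and blocks $x_t\in\mathbb R^m$. The hidden parameters are *keys* $u_1,\dots,u_T\in\mathbb R^n$ and unit vectors $w_1,\dots,w_T\in\mathbb R^m$. We call $U=[u_1,\dots,u_T]$ *regular* if its singular values lie in $[0.99,1.01]$.

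**The common part**

Let $H(y)=\sqrt{1+\|y\|^2}$ and $\rho(y)=y/H(y)$. Define
$$r_t=\langle u_t,\rho(y)\rangle,\qquad z_t=\langle w_t,\rho(x_t)\rangle,\qquad z_0=1.$$

Fix the following smooth functions with values in $[0,1]$.

- The functions $\psi_0,\psi_1,\psi_2$ rise from 0 to 1 on $[\frac18,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,\frac34]$, respectively. Each has positive derivative inside its interval and is constant on either side.
- The function $\beta$ equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac13,\frac13)$.
- The function $\chi$ equals 1 on $[0,1]$ and vanishes outside $(-\frac14,\frac54)$.

Put $\Gamma(\tau)=\int_{-\infty}^\tau\chi(s)\,ds$ and $\Gamma_0(\tau)=\int_0^\tau\chi(\max\{s,0\})\,ds$. For a large constant $K$, let

$$\begin{aligned}V={}&2H(y)+\sum_{t=1}^TH(x_t)+K\Big[\tau-2\Gamma_0(\tau)-2\sum_{t=1}^T\psi_2(z_t)\Gamma(\tau-t)\Big]\\&-4\sum_{t=1}^T\beta(\tau-t)\psi_0(r_t)\big[\psi_1(z_{t-1})(1+z_t)+\psi_1(z_t)(1+z_{t-1})\big].\end{aligned}\tag{4}$$

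We call the $t$th term of the last sum *gate* $t$. It exposes $w_t$ to an algorithm that has found $w_{t-1}$ and $u_t$. The sample loss is $F=V+W$, where $W(\tau,y)$ gives noisy access to $u_t$ when $\tau$ is near $t$. Both choices of $W$ use a large constant $\kappa$.

**Instance I: one hinge**

A sample consists of independent $s\sim N(0,I_T)$, $\xi\sim N(0,\sigma^2I_n)$ and $\gamma\sim\mathrm{Unif}[-1,1]$. Put $a=Us+\xi$ and $\hat a=a\mathbf 1\{\|a\|\le5M\}$. Define

$$W=\max\{0,Z+\gamma\},\qquad Z=\kappa\sum_t\mathrm{sgn}(s_t)\beta(\tau-t)-\sqrt{2\pi}\,\langle\hat a,y\rangle.\tag{5}$$

The pieces are $h_0=V$ and $h_1=\dots=h_C=V+Z+\gamma$. Every sample contains all keys, with random coefficients. Informally, $k$ evaluations expose $k$ coefficients and $k$ projections, so the information per evaluation is proportional to $k$.

**Instance II: $J$ classes**

Let $1\le J\le\min\{C,M\}$. A sample consists of independent $\xi_1,\dots,\xi_T\sim N(0,\sigma^2I_n)$ and standard Gumbel variables $\gamma_1,\dots,\gamma_J$. Put $\hat\xi_t=\xi_t\mathbf 1\{\|\xi_t\|\le2M\}$ and $\tilde y=\kappa J\rho(y/(\kappa J))$. Let $q$ be the convolution of $\mathrm{dist}(\cdot,J\mathbb Z)$ with a fixed smooth probability density on $[-\frac18,\frac18]$. Define

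$$W=\min_{j\le J}(\phi_j-\gamma_j),\qquad\phi_j=\kappa q(\tau-j)-\sum_{t\equiv j\ (\mathrm{mod}\ J)}\beta\Big(\frac{\tau-t}J\Big)\langle u_t+\hat\xi_t,\tilde y\rangle.\tag{6}$$

The pieces are $h_j=V+\phi_j-\gamma_j$, with repetitions if $J<C$. The functions $V+\phi_j$ are bounded below uniformly over samples and regular $U$. We take $h_0$ to be $-\max_j\gamma_j$ minus a large fixed number, so that $F=V+W$.

Each piece replaces its key and its noise slowly, over a clock interval of length $J$. The pieces take turns attaining the minimum, so the loss presents a new key in every unit interval.

## 6. Discussion

On the class (1), beating $d\epsilon^{-4}$ requires many evaluations of the same sample. Reducing the score vector to one loss value can cost a further factor of nearly $C$.

These are worst-case statements over general smooth pieces. They do not predict performance on a particular trained network, and we report no experiments. Algorithm 1 uses exact values, small probes and large messages. The remaining logarithmic gaps, the exact trade-off for intermediate $k$, and the complexity for $d<(G/\epsilon)^3$ are not settled here.

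## 7. Conclusion

In regime (3), we determined the loss-query complexity of max–min attack losses up to logarithmic factors. It moves from $d\epsilon^{-3}$ to $d\epsilon^{-4}$ as the number of classes grows. When also $d\le e^{G/\epsilon}$, methods with a fixed number of evaluations per sample, including FAFedZO, need order $d\epsilon^{-4}$ queries already for one hinge.

## Appendix A

All implied constants are absolute. In Lemmas A1–A4 we first fix $R$, then $\kappa$, then $K$. Afterwards we take $M^3/d$ sufficiently small and $M$ sufficiently large.

We use $\nabla H=\rho$, $\|\rho\|<1$ and $D\rho=H^{-1}(I-\rho\rho^\top)\succeq0$. Also, $\langle v,\rho(\cdot)\rangle$ has Hessian $O(\|v\|)$. Fix $R$ so that

$$2\|\rho(y)\|-\tfrac32-17\max\psi_0'/H(y)>\tfrac1{10}\quad\text{whenever }\|y\|>R.\tag{A1}$$

The first lemma describes $\bar W=\mathbb EW$. Put $\Lambda=1$ for Instance I and $\Lambda=M/J$ for Instance II.

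**Lemma A1.** *Let $U$ be regular. In both instances:*

*(a) the functions $Z$ or $\phi_j$ are $O(M)$-Lipschitz and $O(\Lambda)$-smooth, and $\bar W$ is $O(\Lambda)$-smooth;*

*(b) $\|\nabla_y\bar W\|\le\frac32$, $|\partial_\tau\bar W|=O(1)$, and $\bar W(\cdot,0)$ has oscillation $O(1)$;*

*(c) $\|\nabla_y\bar W+u_t\|\le\frac1{10}$ whenever $1\le t\le T$, $|\tau-t|\le\frac14$ and $\|y\|\le R$.*

**Proof.** *Instance I.* The bounds on $Z$ are immediate. We have $\mathbb E\hat a=0$ and $\mathbb E\hat a\hat a^\top\preceq\mathbb Eaa^\top\preceq1.1I$. Gaussian concentration for $\|s\|$ and $\|\xi\|$ gives

$$\mathbb P(\|a\|>5M)\le2e^{-M^2/2}.\tag{A2}$$

Let $\Phi(z)=\mathbb P(z+\gamma>0)$, a $\frac12$-Lipschitz function. Then $\nabla\bar W=\mathbb E[\Phi(Z)\nabla Z]$. For a unit vector $v$, we have $\mathbb E\langle v,\nabla Z\rangle^2=O(1)$. Increments of $Z$ have root mean square at most a constant times the distance, and $\nabla^2Z=O(1)$. By Cauchy–Schwarz, $\bar W$ is therefore $O(1)$-smooth.

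Next,
$$\|\nabla_y\bar W\|=\sqrt{2\pi}\,\big\|\mathbb E[(\Phi(Z)-\tfrac12)\hat a]\big\|\le\tfrac12\sqrt{2.2\pi}<\tfrac32.$$
The rest of (b) follows from $|\partial_\tau Z|=O(1)$ and $|Z(\tau,0)|\le\kappa$.

For (c), note that $\sqrt{2\pi}\,\mathbb E[\mathbf 1\{s_t>0\}a]=u_t$. Let $E$ be the event that $\|a\|>5M$ or $\sqrt{2\pi}|\langle a,y\rangle|>\kappa-1$. The difference $\Phi(Z)\hat a-\mathbf 1\{s_t>0\}a$ vanishes outside $E$. On $E$ it is $a$ times a number in $[-1,1]$. Hence
$$\|\nabla_y\bar W+u_t\|\le\sqrt{2.2\pi\,\mathbb P(E)}.$$
By (A2) and Chebyshev's inequality, this is at most $\frac1{10}$ for large $\kappa$ and $M$.

*Instance II.* At most one term of the sum in (6) is nonzero. The function $\beta((\tau-t)/J)\langle v,\tilde y\rangle$ has gradient $O(\|v\|)$ and Hessian $O(\|v\|/J)$. Since $q',q''=O(1)$ and $J\le M$, the bounds on $\phi_j$ follow.

Averaging over the Gumbel variables gives $\bar W=-\mathbb E\ln\sum_je^{-\phi_j}$, up to an additive constant. With probability weights $\pi_j\propto e^{-\phi_j}$,
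$$\nabla\bar W=\mathbb E\sum_j\pi_j\nabla\phi_j,\qquad\nabla^2\bar W=\mathbb E\Big[\sum_j\pi_j\nabla^2\phi_j-\mathrm{Cov}_\pi(\nabla\phi_j)\Big].$$

Write $\phi_j=\phi_j^0+\phi_j^1$, where $\phi_j^1$ contains the noise. Then $\|\nabla\phi_j^0\|=O(1)$ and $\|\nabla_y\phi_j^0\|\le1.01$. For a unit vector $v$,
$$\mathbb E\sum_j\langle v,\nabla\phi_j^1\rangle^2=O(J\sigma^2)=O(M^3/n).$$
The expected covariance is thus $O(1)$, which proves (a). Moreover,

$$\Big\|\nabla\bar W-\sum_j\mathbb E[\pi_j]\nabla\phi_j^0\Big\|=O\big(\sqrt{M^3/n}\big).\tag{A3}$$

This proves (b), because $\bar W(\cdot,0)$ is 1-periodic.

For (c), let $j_0\equiv t\pmod J$. With probability at least $1-J\sigma^2R^2$, all $|\phi_j^1|\le1$. On this event, an index $j$ at cyclic distance $D\ge1$ from $j_0$ satisfies
$$\phi_j-\phi_{j_0}\ge\kappa(D-\tfrac34)-2(1.01R+1).$$
There are at most two indices at each distance, so $\mathbb E\pi_{j_0}\ge0.99$ for our choice of constants. Finally, $\nabla_y\phi^0_{j_0}=-D\rho(y/(\kappa J))u_t$ is within $3R^2/\kappa^2$ of $-u_t$. Now (A3) gives (c). □

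The next lemma locates the approximately stationary points.

**Lemma A2.** *Let $U$ be regular and $f=V+\bar W$. Then $\|\nabla V\|=O(\sqrt T)$, $\|\nabla^2V\|=O(1)$ and $f(0)-\inf f=O(T)$. Every point with $\|\nabla f\|\le\frac1{10}$ has $z_T>\frac12$.*

**Proof.** At most one gate is active at any $\tau$. The other terms of (4) are separable in the blocks, and at most two of the factors $\Gamma(\tau-t)$ have a nonzero derivative. This gives the derivative bounds. The gap bound follows from $2H(y)+\bar W(\tau,y)\ge\bar W(\tau,0)$, from $\tau-2\Gamma_0(\tau)\ge-\frac52$, and from $0\le\Gamma\le\frac32$.

Now suppose $\|\nabla f\|\le\frac1{10}$. As a function of the formal variables $z_t$ and $r_t$, expression (4) is nonincreasing. Put $\lambda_t=-\partial V/\partial z_t\ge0$. We claim that

$$\lambda_t\ge4\quad\Longrightarrow\quad z_t>\tfrac34.\tag{A4}$$

Write $\rho(x_t)=z_tw_t+\rho_\perp$ and $\ell=\lambda_t/H(x_t)$. Then
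$$\nabla_{x_t}f=(1+\ell z_t)\rho_\perp+\big(z_t-\ell(1-z_t^2)\big)w_t.$$
If $z_t\le\frac34$, the second component forces $z_t\ge-\frac1{10}$ and $\ell<2$. The first then forces $\|\rho_\perp\|\le\frac18$. Thus $H(x_t)^{-2}=1-\|\rho(x_t)\|^2>\frac14$, so $\lambda_t<4$. This proves (A4).

The active gate contributes at most $17\max\psi_0'/H(y)$ to $\|\nabla_yf\|$. Hence $\|y\|\le R$ by (A1). Also,
$$\partial_\tau f=K(1-2\Sigma)+O(1),\qquad\Sigma=\Gamma_0'(\tau)+\sum_{t=1}^T\psi_2(z_t)\chi(\tau-t),$$
where the $O(1)$ term does not depend on $K$. For large $K$ this forces $\Sigma\in[\frac14,\frac34]$. In particular $\tau>1$, and $\Sigma=\sum_{t=0}^T\psi_2(z_t)\chi(\tau-t)$. We exclude two cases for each $1\le t\le T$.

*Case $|\tau-t|\le\frac14$.* By Lemma A1(c) and $D\rho\succeq0$,
$$-\tfrac1{10}\|u_t\|\le\langle u_t,\nabla_yf\rangle\le2r_t-\|u_t\|^2+\tfrac1{10}\|u_t\|.$$
Hence $r_t>\frac14$ and $\psi_0(r_t)=1$.

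Only the indices $t-1$ and $t$ contribute to $\Sigma$. Since $\Sigma>0$, one of $z_{t-1},z_t$ exceeds $\frac12$. Gate $t$ and (A4) force the other above $\frac34$, and then the first as well. For $z_0$ this is automatic. One of the two factors $\chi$ equals 1, so $\Sigma\ge1$, a contradiction.

*Case $\tau\in[t+\frac14,t+\frac34]$.* Here $\Sigma=\psi_2(z_t)\in[\frac14,\frac34]$, so $\psi_2'(z_t)$ is bounded below by a positive constant. Since $\Gamma(\tau-t)\ge\frac14$, we have $\lambda_t\ge4$ for large $K$. Then (A4) gives $\Sigma=1$, a contradiction.

It follows that $\tau>T+\frac34$. There $\Sigma=\psi_2(z_T)\chi(\tau-T)>0$, so $z_T>\frac12$. □

We now bound what can be learned from one sample. We use a standard property of a standard Gaussian vector $g$. After $l$ adaptively chosen linear measurements, its conditional law is $N(Pg,I-P)$, where $P$ projects onto the measured directions. Each measurement increases $\|Pg\|^2$ by zero or by a fresh $\chi_1^2$ variable.

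**Lemma A3.** *A deterministic adaptive procedure observes a standard Gaussian vector $g$. It stops after a bounded number $\ell$ of steps, with record $Y$.*

*(a) Suppose $g=(g',g'')$, each step is a linear measurement, and $\ell\le k$. Then*
$$\mathbb E\big\|\mathbb E[g'g''^\top\mid Y]\big\|_F^2\le(2k+4)\,\mathbb E\ell.$$

*(b) Suppose each step first reveals a symbol in $\{1,\dots,J\}$, which may be any function of $g$ and the past. It then makes a linear measurement chosen from the past and that symbol. Then*
$$\mathbb E\big\|\mathbb E[g\mid Y]\big\|^2\le4\ln(3J)\,\mathbb E\ell.$$

**Proof.** (a) Let $X_j$ be $\|Pg\|^2$ after $j$ steps. This sequence is nondecreasing, and $\mathbb EX_\ell\le\mathbb E\ell$. A step increases $X_j^2$ by at most $2X_j+3$ in conditional expectation. Therefore
$$\mathbb EX_\ell^2\le2k\,\mathbb EX_\ell+3\,\mathbb E\ell\le(2k+3)\,\mathbb E\ell.$$
The matrix in question is an off-diagonal block of $\mathbb E[gg^\top\mid Y]-I=(Pg)(Pg)^\top-P$. The squared Frobenius norm of the latter is at most $X_\ell^2+\ell$.

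(b) Whether $\ell=0$ is decided before any observation, so assume $\ell\ge1$. Write $\mathbf m(Y)=\mathbb E[g\mid Y]$.

For a word of length $l$, run the procedure for $l$ steps with its symbols forced to spell that word. Extend the procedure and $\mathbf m$ arbitrarily to records that cannot otherwise occur. The forced run uses only linear measurements. Its record $Y'$ equals $Y$ whenever the true word is the chosen one. With $\mathbf m=\mathbf m(Y')$,
$$\mathbb E\big[e^{\frac12\langle\mathbf m,g\rangle-\frac14\|\mathbf m\|^2}\mid Y'\big]=e^{\frac12\langle P\mathbf m,Pg\rangle+\frac18\|(I-P)\mathbf m\|^2-\frac14\|\mathbf m\|^2}\le e^{\frac14\|Pg\|^2}.$$
The right side has expectation at most $2^{l/2}$. Summing over all words gives, for the true run,
$$\mathbb E\,e^{\frac12\langle\mathbf m,g\rangle-\frac14\|\mathbf m\|^2-\ell\ln(3J)}\le\sum_{l\ge1}(\sqrt2/3)^l<1.$$
Apply Jensen's inequality and $\mathbb E\langle\mathbf m,g\rangle=\mathbb E\|\mathbf m\|^2$. □

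The following lemma combines the samples.

**Lemma A4.** *For Instance I, allow score queries with reuse limit $k$, assume $d\le e^{M^2/10}$, and put $\mathcal I=16k$. For Instance II, allow loss queries, or score queries if $J=1$, and put $\mathcal I=4\ln(3J)$. Suppose an algorithm has cost $N$ with*
$$N+1\le10^{-5}\,TnM^2/\mathcal I.$$
*Then for some regular $U$ and some $w_1,\dots,w_T$, its output has $z_T\le\frac12$ with probability at least $\frac12$.*

**Proof.** Choose independent $u_t\sim N(0,I/n)$ and uniform unit vectors $w_t$. Treat the output as one more query on a fresh sample, so there are at most $N'=N+1\le d^3$ queries. We may assume that the algorithm respects its budget and reuse limit on every transcript. Draw $N'$ samples in advance, together with $N'$ independent *test samples* $(\xi'_1,\dots,\xi'_T)$, where $\xi'_t\sim N(0,\sigma^2I)$.

*Step 1: a simulation.* Initially no key is *found*, and all $v_t=0$. Process each query as follows.

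1. If $|\tau-t|<\frac13$ for a key $t$ not yet found, use the next test sample to observe $\langle u_t+\xi'_t,\rho(y)\rangle$. If this exceeds $\frac1{16}$, declare key $t$ found and set $v_t=\rho(y)$.
2. Let $t^*\ge0$ be the largest index such that keys $1,\dots,t^*$ are all found. Answer the query without truncating $a$ or $\xi_t$. In (4), replace $z_t$ by 0 for $t>t^*$, and replace $r_t$ by 0 for keys not found.

Let $\zeta$ be the largest absolute noise in a test. Then $\mathbb E\zeta\le\sigma\sqrt{2\ln(2N')}$. Consider four exceptional events.

- The matrix $U$ is not regular. Its singular values lie within $\sqrt{T/n}+\upsilon$ of 1 except with probability $2e^{-n\upsilon^2/2}$, for every $\upsilon>0$ [22].
- The matrix $U$ is regular and some sample is truncated. This has probability at most $2N'e^{-M^2/2}$ in Instance I and $N'Te^{-n/2}$ in Instance II.
- We have $\zeta>\frac1{16}$. This has probability at most $16\,\mathbb E\zeta$.
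- Some query has $z_t>\frac14$ for a $t>t^*$. The simulation does not use $w_t$ while $t>t^*$, so the spherical cap bound gives probability at most $N'Te^{-m/32}$.

Since $m\ge d^{1/3}/4$ and $\sigma^2\le3d^{-1/3}$, for large $M$ these events have total probability at most $\frac14$, and $\mathbb E\zeta\le10^{-3}$.

Outside these events the simulated answers are the true answers. If the key of the active gate is not found, then $r_t\le\frac18$ and the gate vanishes in both versions. If it is found, then either $t\le t^*$ and the gate is unchanged, or $t\ge t^*+2$ and both $\psi_1$ factors vanish. The terms $\psi_2(z_t)$ with $t>t^*$ vanish as well.

Outside these events, an output with $z_T>\frac12$ also requires all keys to be found. It therefore suffices to show that the simulation finds all keys with probability $p_*\le\frac14$.

*Step 2: a Gaussian identity.* For a sample of Instance I put $S_t=s_t\xi$. For a sample of Instance II put $S_t=\xi_t$, and for a test sample put $S_t=\xi'_t$. Let $\mathbf S_t$ be the sum of $S_t$ over all $2N'$ samples.

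Condition on the algorithm's randomness, the $w$'s, and all $s$ and $\gamma$ variables. Because $\sigma^2/M^2=1/n$, the centered Gaussian vector $u_t-M^{-2}\mathbf S_t$ is uncorrelated with all vectors $Us+\xi$ or $u_{t'}+\xi_{t'}$ of the samples. It is also uncorrelated with all test vectors $u_{t'}+\xi'_{t'}$ and with the other keys. By joint Gaussianity it is independent of this whole collection.

The collection determines $v_t$, since $u_t$ is not used directly before it is found. Hence
$$\mathbb E\langle v_t,u_t\rangle=M^{-2}\,\mathbb E\langle v_t,\mathbf S_t\rangle.$$
We also have $\langle v_t,u_t\rangle\ge\frac1{16}\mathbf 1\{t\text{ found}\}-\zeta$. Summing gives

$$T\Big(\frac{p_*}{16}-\mathbb E\zeta\Big)\le M^{-2}\sum_t\mathbb E\langle v_t,\mathbf S_t\rangle.\tag{A5}$$

*Step 3: the information in the answers.* Let $\mathcal Y$ record $U$, the $w$'s, the $\gamma$'s, the algorithm's randomness, the test results, and the following observations for each query.

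- In Instance I, record $\langle Us+\xi,y\rangle$ and the coefficient $s_t$ with $|\tau-t|<\frac13$, if there is one. These are at most two linear measurements of $(s,\xi/\sigma)$.
- In Instance II, record the minimizing index in (6) and its value. These are a symbol and a linear measurement of $\xi/\sigma$.

This record determines the simulation, including every $v_t$. Each observation concerns one sample, selected from the past. By induction, the samples remain conditionally independent, and an observation changes only the conditional law of its own sample.

The conditional means of the matrices $S=(S_t)_t$ of different samples are thus martingales that start at zero and never move at the same step. They are therefore orthogonal:
$$\mathbb E\big\|\mathbb E[\mathbf S\mid\mathcal Y]\big\|_F^2=\sum_{\text{samples}}\mathbb E\big\|\mathbb E[S\mid\mathcal Y]\big\|_F^2.$$

Conditioning additionally on all other samples can only increase a summand. Lemma A3 then bounds it by $\sigma^2\mathcal I$ times the expected number of queries or tests on that sample. For Instance I we use part (a) with limit $2k$, and for tests we use part (b) with $J=1$. The sum is at most $2N'\sigma^2\mathcal I$.

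Cauchy–Schwarz in (A5), with $\|v_t\|\le1$, now gives
$$\frac{p_*}{16}\le\mathbb E\zeta+\sqrt{\frac{2N'\mathcal I}{TnM^2}}<0.006.$$
So $p_*\le\frac14$. Averaging over the hidden parameters completes the proof. □

The remaining lemmas concern Algorithm 1. For a fixed point $\Xi$, the gradient $g=\nabla F(\Xi+\omega,\vartheta)$ exists almost surely and equals the gradient of a piece. Its mean is $\mathbb E\nabla f(\Xi+\omega)$, which is within $L\nu\sqrt d=\epsilon/16$ of $\nabla f(\Xi)$.

**Lemma A5.** *For fixed $\Xi$ and a unit vector $v$,*
$$\mathbb E|\partial_v^\mu(\Xi)-\langle g,v\rangle|\le3\mu(L+G/\nu).$$

**Proof.** Write $F=h_0+\min_{j\ge1}h_j-\min_{j\ge0}h_j$. Each of these three functions is a $G$-Lipschitz minimum of $L$-smooth functions. Its forward-difference error $e$ therefore satisfies $e\le L\mu/2$ almost surely. Its Gaussian average is $(G/\nu)$-smooth, so $|\mathbb Ee|\le G\mu/(2\nu)$. Hence $\mathbb E|e|\le L\mu+G\mu/(2\nu)$. Add the three bounds. □

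The next lemma uses the dimension-free form of the matrix Chernoff method from [23].

**Lemma A6.** *Let $X_1,\dots,X_k$ be an adapted sequence of orthogonal projectors of rank at most $r_0$. Put*
$$\Upsilon=\max\Big\{\sum_iv^\top(\mathbb E_{i-1}X_i)v:\ \|v\|\le1,\ X_1v=\dots=X_kv=0\Big\}.$$
*Then $\mathbb E\Upsilon\le2\ln(kr_0+2)$.*

**Proof.** Lieb's inequality gives $\mathbb E\,\mathrm{tr}\,e^{B+X}\le\mathrm{tr}\,e^{B+\log\mathbb Ee^X}$ for fixed symmetric $B$ and random symmetric $X$ [24]. For projectors, $\log\mathbb E_{i-1}e^{-X_i}\preceq-\frac12\mathbb E_{i-1}X_i$.

Let $Y=\sum_i(\frac12\mathbb E_{i-1}X_i-X_i)$. By induction, $\mathbb E\,\mathrm{tr}\,e^Y\le d$, and so
$$\mathbb E\,\mathrm{tr}(e^Y-Y-I)\le kr_0/2.$$
If $\Upsilon>0$, then $Y$ has an eigenvalue at least $\Upsilon/2$. Since $e^u-u-1\ge\max\{0,e^u/2-1\}$, we get $\mathbb Ee^{\Upsilon/2}\le kr_0+2$. Apply Jensen's inequality. □

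Put $C_*=C$ for loss queries and $C_*=1$ for score queries. Let $\mathcal S_t$ be the subspace used at step $t$, and let $\bar g_t$ be the mean of $g_t$ over a fresh draw.

**Lemma A7.** *Let $b=\lceil A_1C_*p\ln^2(Cp)\rceil$, where $A_1$ is a large absolute constant. For sufficiently small $\mu$, every epoch satisfies*
$$\frac1p\sum_{t=1}^p\mathbb E\,\mathrm{dist}(\bar g_t,\mathcal S_t)\le\frac\epsilon8.$$

**Proof.** Fix the run of the epoch, and let $\mathbb E'$ denote expectation over one independent draw.

For loss queries, call this draw *good* if both of the following hold:

- $\Pi$ preserves all distances among $g_1,\dots,g_p$ within a factor of 2;
- all errors $\|\tilde g_s-g_s\|$ and $\|\mathrm{sk}_s-\Pi g_s\|$ are at most $\theta_{\bar l}/4$.

A fixed distance is distorted by more than a factor of 2 with probability at most $2e^{-\Omega(r)}$ [25]. By a union bound, Lemma A5 and Markov's inequality, the draw is good with probability at least $1-\epsilon/(100G)$. This holds for $r=O(\log p)$ and small $\mu$, uniformly over paths.

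For a good draw, sketches within $\theta_l$ correspond to gradients within $3\theta_l$. Hence (2) gives

$$\|e_{t,l}\|\le7\theta_l,\qquad\Big\|g_t-\sum_le_{t,l}\Big\|\le4\theta_{\bar l}.\tag{A6}$$

Two indices $s,s'$ marked at level $l$ have $\|g_s-g_{s'}\|>\theta_l/4$. If both gradients belong to the same piece, then $L\eta|s-s'|>\theta_l/4$. Since $L\eta p\le G/2$,

$$\text{at most }3C_*2^l\text{ indices are marked at level }l.\tag{A7}$$

For score queries, call every draw good. Then (A7) follows directly from $\mathrm{sk}_s=L\eta s$. For small $\mu$, smoothness of the pieces gives (A6), where in each matrix $e_{t,l}$ we take the column of the piece whose gradient is $g_t$.

In either case, let $X_{t,l}$ project onto the column span of $e_{t,l}$. It is determined by the marked index $t_l$, and it depends on the path only through $\Xi_1,\dots,\Xi_t$. Each projector sampled by the algorithm at step $s$ and level $l$ therefore has conditional mean $\mathbb E'X_{s,l}$.

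Let $v$ be the unit vector along the component of $\bar g_t$ orthogonal to $\mathcal S_t$, or zero if that component vanishes. All projectors sampled so far in the epoch annihilate $v$. Lemma A6 gives
$$b_l\sum_{s\le t}\mathbb E'\|X_{s,l}v\|^2\le\Upsilon_{t,l},\qquad\mathbb E\Upsilon_{t,l}\le\lambda:=2\ln\big((C+1)pb+2\big).$$

Let $n_{t,l}$ count the steps $s\le t$ with $s_l=t_l$. These steps have the same projector, so
$$\mathbb E'\big[n_{t,l}\|X_{t,l}v\|^2\big]\le\Upsilon_{t,l}/b_l.$$
By (A6) and Cauchy–Schwarz,
$$\mathrm{dist}(\bar g_t,\mathcal S_t)=\mathbb E'\langle v,g_t\rangle\le\frac\epsilon{20}+7\sum_l\theta_l\sqrt{\frac{\Upsilon_{t,l}}{b_l}\,\mathbb E'\frac{\mathbf 1_{\rm good}}{n_{t,l}}}.$$

Each marked index contributes at most $1+\ln p$ to $\sum_t1/n_{t,l}$. Average over $t$, take expectations, and use (A7) and Cauchy–Schwarz again. The result is at most
$$\frac\epsilon{20}+7\sum_l\theta_l\sqrt{\frac{3C_*2^l(1+\ln p)\lambda}{p\,b_l}}\le\frac\epsilon{20}+O\Big(G\sqrt{\frac{C_*\lambda\ln p}{pb}}\Big)\sum_{l\ge1}2^{-l/4}.$$
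Since $\lambda=O(\ln(A_1Cp))$ and $G/p\le\epsilon$, this is at most $\epsilon/8$ for large $A_1$. □

**Proof of Theorems 1 and 2**

By Lemmas A1 and A2, there is an absolute constant $c_1$ with the following properties. The pieces are $c_1M$-Lipschitz, the pieces and $f$ are $c_1\Lambda$-smooth, and the gap is at most $c_1T$. Choose a sufficiently small absolute $\delta\le1/(20c_1)$, and set
$$M=\frac{\delta G}\epsilon,\qquad T=\Big\lfloor\frac{\delta^2L\Delta}{\Lambda\epsilon^2}\Big\rfloor,\qquad\alpha=\frac{20c_1\Lambda\epsilon}L.$$
For large $A$, condition (3) and $1\le\Lambda\le M$ give $M\ge\delta A$, $M^3/d\le\delta^3$ and $1\le T\le M^2$. In Theorem 1 we also have $d\le e^{M/\delta}\le e^{M^2/10}$.

Replace each piece by $20\epsilon\alpha\,h_j(\Xi/\alpha,\vartheta)$, and give every device this distribution. Assumptions 1–3 then hold. By Lemma A2, a point with $z_T\le\frac12$ has gradient norm greater than $2\epsilon$. By Lemma A4, an $\epsilon$-accurate algorithm must have
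$$N+1>10^{-5}\,TnM^2/\mathcal I.$$
A zero-query algorithm has reuse limit 1 and violates this inequality. Hence $N\ge1$ and $N=\Omega(TnM^2/\mathcal I)$.

Instance I, with $\Lambda=1$ and $\mathcal I=16k$, gives Theorem 1. Instance II, with $J=\min\{C,\lfloor M\rfloor\}$, gives the loss-query bound of Theorem 2. Taking $J=1$ gives its score-query bound. □

**Proof of Theorem 3**

Take $b$ from Lemma A7. The expected error $\mathbb E\|\hat g_t-\nabla f(\Xi_t)\|$ has four parts:

- the shift contributes at most $\epsilon/16$;
- sampling inside $\mathcal S_t$ contributes at most $G/(32p)\le\epsilon/32$;
- finite differences contribute at most $\epsilon/32$ for small $\mu$, by Lemma A5;
- the distance from $\bar g_t$ to $\mathcal S_t$ contributes at most $\epsilon/8$ on average, by Lemma A7.

The average error is thus at most $\epsilon/4$. Smoothness of $f$ gives
$$f(\Xi_{t+1})\le f(\Xi_t)-\eta\|\nabla f(\Xi_t)\|+2\eta\|\hat g_t-\nabla f(\Xi_t)\|+L\eta^2/2.$$
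There are at least $16L\Delta/\epsilon^2$ steps. Summing yields $\mathbb E\|\nabla f(\hat\Xi)\|\le\epsilon/4+\epsilon/2+\epsilon/8<\epsilon$.

Since $G\epsilon\le L\Delta$, the number of steps is $O(L\Delta/\epsilon^2)$, and each takes two communication rounds. Line 1 makes $O(b)$ draws per step, each costing $O(d+p\log p)$ queries. The dimension of $\mathcal S$ is $O(pb)$ for loss queries and $O(Cpb)$ for score queries. Line 2 therefore costs $O(p^3b)$ or $O(Cp^3b)$, respectively. Substituting $b$ gives both bounds. □
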